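\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large \textsc{Limit Properties of Minimum Pseudodistance\\[2mm]
Estimators from a Single Expansion}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{4mm}

\begin{abstract}
This paper gives a short proof of the limit theorem of Broniatowski, Toma and
Vajda for minimum $\mathfrak{R}_{\alpha}$-pseudodistance estimators. On a
ball of radius $n^{-2/5}$ the empirical criterion is almost surely within
$O(n^{-6/5})$ of a quadratic whose vertex lies in the ball. One comparison
between the maximizer and that vertex then yields the existence of a local
maximum, its almost sure rate, its asymptotic normality and the limit law of
the maximal value. No estimating equation, preliminary consistency result,
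fixed point theorem or concavity of the criterion is needed. Finally, two
examples delimit the scope of the theorem.
\end{abstract}

\section{Introduction}

Some divergences between densities can be estimated from a sample without
smoothing, and so lead directly to $M$-estimators. One such family, indexed
by $\alpha>0$, appears in Jones et al.\ (2001) and Fujisawa and Eguchi
(2008), and is studied under the name of
$\mathfrak{R}_{\alpha}$-pseudodistances by Broniatowski, Toma and Vajda
(2011), hereafter BTV. The main limit theorem of BTV, their Theorem~4, makes
three assertions. Almost surely, the empirical criterion eventually has a
local maximum within $n^{-1/3}$ of the true parameter; the maximizer is
asymptotically normal; and so is the maximal value.

Results of this kind have been reached along three routes. The classical one,
due to Cram\'{e}r (1946), first locates the estimator and then linearizes the
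estimating equation. It is still the usual route for divergence estimators;
see for instance Okhrin and Zografos (2026). BTV take it in the form used by
Qin and Lawless (1994, Lemma~1) and Broniatowski and Keziou (2009,
Theorem~3.3), with the law of the iterated logarithm, a sign argument on a
sphere, and a separate expansion for each of the three assertions. The second
route solves the estimating equation by an inverse function or fixed point
theorem (Foutz (1977), Kuchibhotla (2018, Theorem~2.2)). It can give
existence and linearization together, but the root must then be shown to be a
maximum, and the criterion must be expanded to find the maximal value. The
third route compares the estimator with the vertex of an approximating
quadratic. Pollard (1984, Section~VII.1) and van der Vaart (1998,
Theorem~5.23) do this after assuming consistency and proving a $\sqrt{n}$
rate. Hjort and Pollard (1993) avoid these two preliminaries, for conclusions
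in probability, by means of two lemmas which require a concave criterion.

The proof below is closest to the third route, from which it borrows the
comparison with the vertex. Its point is that the preliminaries and the
concavity can both be dropped if the comparison is made on a ball of radius
$n^{-2/5}$. This ball is large enough to contain the vertex almost surely,
and small enough for the Taylor remainder to be $o(1/n)$ all over it. The
comparison then proves all three assertions at once. The radius is itself a
familiar device, from the Laplace and saddle point methods (see Flajolet and
Sedgewick (2009, Chapter~VIII)). Thus the ingredients are classical, and what
is offered here is their combination, which to my knowledge has not been
given before.

The paper is arranged in the following way. Section~2 recalls the
pseudodistances and the estimation criterion. Section~3 states and proves the
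limit theorem, and adds that the local maximizer is unique. Section~4 shows
by examples that two conventions left tacit in BTV cannot be dispensed with.

\section{Pseudodistances and the estimation criterion}

Let $P$ and $Q$ be probability measures on $\mathbb{R}^{d}$ with densities
$p$ and $q$ relative to Lebesgue measure $\lambda$. As in BTV, suppose that
for some $\beta>0$
\begin{equation}
p^{\beta}\in\mathbb{L}_{1}(P)\qquad\text{and}\qquad
p^{\beta},\ q^{\beta},\ \ln p\in\mathbb{L}_{1}(Q), \label{int}
\end{equation}
and for $0<\alpha\leq\beta$ put
\begin{equation}
\mathfrak{R}_{\alpha}(P,Q)=\frac{\ln\int p^{\alpha}\dd P}{1+\alpha}
+\frac{\ln\int q^{\alpha}\dd Q}{\alpha(1+\alpha)}
-\frac{\ln\int p^{\alpha}\dd Q}{\alpha}. \label{R}
\end{equation}
Only the last term involves both measures; this is the decomposability which
allows $Q$ to be replaced by an empirical measure. The next statement is
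Theorem~2 of BTV. It is included for completeness, and its first half is
proved by the same inequality as there.

\begin{theorem}
Under (\ref{int}), $\mathfrak{R}_{\alpha}(P,Q)\geq0$, with equality exactly
when $P=Q$, and $\mathfrak{R}_{\alpha}(P,Q)\rightarrow\int\ln(q/p)\dd Q$ as
$\alpha\downarrow0$.
\end{theorem}

\textit{Proof.} Nonnegativity is the logarithm of H\"{o}lder's inequality
\begin{equation}
\int p^{\alpha}q\dd\lambda\leq\|p\|_{1+\alpha}^{\alpha}\,\|q\|_{1+\alpha},
\label{holder}
\end{equation}
in which equality holds exactly when the densities are proportional, hence
equal. For $f=p$ or $f=q$, the function $(f^{\alpha}-1)/\alpha$ decreases to
$\ln f$ as $\alpha\downarrow0$. The limit is $Q$-integrable by (\ref{int})
and the bound $\ln q\geq\ln p+1-p/q$. Hence
$\int f^{\alpha}\dd Q=1+\alpha\int\ln f\dd Q+o(\alpha)$, while
$\int p^{\alpha}\dd P\rightarrow1$ by dominated convergence. Substitute in
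(\ref{R}). \hfill$\square$

\medskip
Now let $\{P_{\theta}:\theta\in\Theta\}$, $\Theta\subset\mathbb{R}^{k}$, be a
model with densities $p_{\theta}$ of common support, any two members of which
satisfy (\ref{int}). Fix $0<\alpha\leq\beta$ and let $X_{1},X_{2},\dots$ be
i.i.d.\ with law $P_{\theta_{0}}$. Write
\[
h(x,\theta)=\frac{p_{\theta}^{\alpha}(x)}{\|p_{\theta}\|_{1+\alpha}^{\alpha}},
\qquad H(\theta)=\int h(x,\theta)\dd P_{\theta_{0}}(x),\qquad
H_{n}(\theta)=\frac{1}{n}\sum_{i=1}^{n}h(X_{i},\theta).
\]
Minimizing $\mathfrak{R}_{\alpha}(P_{\theta},P_{\theta_{0}})$ amounts to
maximizing $H$, and $\min\mathfrak{R}_{\alpha}$-estimators are obtained by
maximizing $H_{n}$. The only fact needed from this section is that, by
(\ref{holder}),
\begin{equation}
H(\theta)\leq\|p_{\theta_{0}}\|_{1+\alpha}=H(\theta_{0})
=:R_{\alpha}(\theta_{0})\qquad\text{for all }\theta\in\Theta. \label{max}
\end{equation}

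\section{Limit properties of the estimators}

\subsection{Existence, consistency and asymptotic normality}

Let $\dot{h}$ and $\ddot{h}$ denote the gradient and the Hessian of $h$ in
$\theta$. The regularity conditions are those of BTV.

\begin{enumerate}
\item[(i)] For almost every $x$, the map $\theta\mapsto p_{\theta}(x)$ is
three times continuously differentiable.

\item[(ii)] On some open ball $N\subset\Theta$ centered at $\theta_{0}$, the
partial derivatives of $h$ in $\theta$ of orders one, two and three are
bounded in absolute value by a $P_{\theta_{0}}$-integrable function of $x$.

\item[(iii)] The matrices
\[
S=-\int\ddot{h}(x,\theta_{0})\dd P_{\theta_{0}}(x),\qquad
M=\int\dot{h}(x,\theta_{0})\dot{h}(x,\theta_{0})^{t}\dd P_{\theta_{0}}(x)
\]
exist.
\end{enumerate}

The statement in BTV involves $S^{-1}$ and the variance of
$h(X_{1},\theta_{0})$, so it presupposes that both exist. Its proof takes
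$\widehat{R}_{\alpha}(\theta_{0})$ to be the value of $H_{n}$ at the local
maximizer. These conventions are spelled out below, as they are in
Broniatowski and Keziou (2009). The supremum over all of $\Theta$ is treated
in Theorem~\ref{unique} and in Section~4.

\begin{theorem}
\label{main} Suppose that (i)--(iii) hold and that $S$ is nonsingular.

\begin{enumerate}
\item[(a)] Almost surely, for all large $n$, $H_{n}$ has a local maximum at
an interior point $\widehat{\theta}_{n}$ of
$B_{n}=\{\theta:\|\theta-\theta_{0}\|\leq n^{-1/3}\}$. In fact
$\widehat{\theta}_{n}-\theta_{0}=o(n^{-2/5})$ almost surely.

\item[(b)] $\sqrt{n}\,(\widehat{\theta}_{n}-\theta_{0})\rightarrow
\mathcal{N}(0,S^{-1}MS^{-1})$ in distribution.

\item[(c)] If $\sigma^{2}(\theta_{0})=\mathrm{Var}\,h(X_{1},\theta_{0})$ is
finite and $\widehat{R}_{\alpha}(\theta_{0})=H_{n}(\widehat{\theta}_{n})$,
then
$\sqrt{n}\,\big(\widehat{R}_{\alpha}(\theta_{0})-R_{\alpha}(\theta_{0})\big)
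\rightarrow\mathcal{N}(0,\sigma^{2}(\theta_{0}))$ in distribution.
\end{enumerate}
\end{theorem}

Besides the ordinary strong law, the central limit theorem and Slutsky's
lemma, the proof uses Kolmogorov's criterion (Shiryaev (1996, Section~IV.3)):
if $Y_{1},Y_{2},\dots$ are independent and centered, $0<b_{n}\uparrow\infty$
and $\sum\mathrm{Var}(Y_{n})/b_{n}^{2}<\infty$, then
$Y_{1}+\dots+Y_{n}=o(b_{n})$ almost surely.

\medskip
\textit{Proof.} By (ii) and Taylor's formula there is a
$P_{\theta_{0}}$-integrable $K$ such that, for $\theta_{0}+u\in N$,
\begin{equation}
\left|h(x,\theta_{0}+u)-h(x,\theta_{0})-u^{t}\dot{h}(x,\theta_{0})
-\tfrac{1}{2}u^{t}\ddot{h}(x,\theta_{0})u\right|\leq K(x)\|u\|^{3}.
\label{taylor}
\end{equation}
Integrate against $P_{\theta_{0}}$. Since $H$ is maximal at $\theta_{0}$ by
(\ref{max}), $\dot{h}(X_{1},\theta_{0})$ has mean zero and $S$ is positive
semidefinite, hence positive definite.

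Let $U_{n}$, $S_{n}$ and $K_{n}$ be the sample means of
$\dot{h}(X_{i},\theta_{0})$, $-\ddot{h}(X_{i},\theta_{0})$ and $K(X_{i})$.
The strong law, and Kolmogorov's criterion with $b_{n}=n^{3/5}$, give almost
surely
\begin{equation}
S_{n}\rightarrow S,\qquad K_{n}=O(1),\qquad U_{n}=o(n^{-2/5}). \label{laws}
\end{equation}
Fix a sample sequence satisfying (\ref{laws}) and take $n$ large, so that
$Z_{n}=S_{n}^{-1}U_{n}$ is defined and $Z_{n}=o(n^{-2/5})$. Average
(\ref{taylor}) over the sample and complete the square. Uniformly on the ball
$\|u\|\leq n^{-2/5}$,
\begin{equation}
H_{n}(\theta_{0}+u)=H_{n}(\theta_{0})+\tfrac{1}{2}Z_{n}^{t}S_{n}Z_{n}
-\tfrac{1}{2}(u-Z_{n})^{t}S_{n}(u-Z_{n})+O(n^{-6/5}). \label{square}
\end{equation}
Let $u_{n}$ maximize the continuous function on the left over this ball (take
the lexicographically first maximizer, for measurability), and put
$\widehat{\theta}_{n}=\theta_{0}+u_{n}$. The ball contains $Z_{n}$, so
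$H_{n}(\theta_{0}+u_{n})\geq H_{n}(\theta_{0}+Z_{n})$. By (\ref{square}) this
forces $(u_{n}-Z_{n})^{t}S_{n}(u_{n}-Z_{n})=O(n^{-6/5})$. Consequently
\begin{equation}
\widehat{\theta}_{n}-\theta_{0}=S_{n}^{-1}U_{n}+O(n^{-3/5}),\qquad
H_{n}(\widehat{\theta}_{n})=H_{n}(\theta_{0})+O(n^{-4/5}). \label{both}
\end{equation}

(a) By (\ref{both}), $u_{n}=o(n^{-2/5})$. Thus $u_{n}$ is eventually interior
to the ball over which the maximum was taken, and $\widehat{\theta}_{n}$ is a
local maximizer of $H_{n}$ interior to $B_{n}$.

(b) By (\ref{both}), $\sqrt{n}\,(\widehat{\theta}_{n}-\theta_{0})
=S_{n}^{-1}\sqrt{n}\,U_{n}+o(1)$ almost surely. Since
$\sqrt{n}\,U_{n}\rightarrow\mathcal{N}(0,M)$ in distribution, Slutsky's lemma
gives the result.

(c) By (\ref{both}) and (\ref{max}),
$\sqrt{n}\,\big(\widehat{R}_{\alpha}(\theta_{0})-R_{\alpha}(\theta_{0})\big)
=\sqrt{n}\,\big(H_{n}(\theta_{0})-H(\theta_{0})\big)+o(1)$ almost surely, and
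the central limit theorem applies to the $h(X_{i},\theta_{0})$.
\hfill$\square$

\medskip
Any radius $n^{-\delta}$ with $1/3<\delta<1/2$ would serve. The upper bound
on $\delta$ puts $Z_{n}$ in the ball, and the lower bound makes the resulting
error $u_{n}-Z_{n}=O(n^{-3\delta/2})$ negligible against $n^{-1/2}$. The
radius $n^{-1/3}$ of BTV is exactly the one at which the comparison ceases to
give (b). The price of the short argument is a cruder remainder in
(\ref{both}) than the $O(\|Z_{n}\|^{2})$ of the fixed point method, a
difference which does not affect the theorem.

\subsection{Uniqueness and global maximizers}

The proof of Theorem~\ref{main} is complete. The following supplement, which
is not in BTV but uses a standard argument, shows that the conclusions do not
depend on how the local maximizer was selected.

\begin{theorem}
\label{unique} Under the hypotheses of Theorem~\ref{main} there is a fixed
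open ball $N_{0}$ centered at $\theta_{0}$ such that, almost surely for all
large $n$, $\widehat{\theta}_{n}$ maximizes $H_{n}$ over $N_{0}$ and is its
only stationary point there.
\end{theorem}

\textit{Proof.} By (ii) there is an integrable $L$ with
$\|\ddot{h}(x,\theta)-\ddot{h}(x,\theta_{0})\|\leq L(x)\|\theta-\theta_{0}\|$
on $N$, in operator norm. Give $N_{0}\subset N$ a radius $r$ such that
$r\int L\dd P_{\theta_{0}}$ is less than the least eigenvalue of $S$. By the
strong law, the Hessian of $H_{n}$ is eventually negative definite throughout
$N_{0}$. So $H_{n}$ is strictly concave there, and it has a local maximum at
$\widehat{\theta}_{n}$. \hfill$\square$

\medskip
In particular $\widehat{\theta}_{n}$ is eventually the maximizer over $B_{n}$
and the only local maximizer in $B_{n}$. Moreover, if a maximizer of $H_{n}$
over all of $\Theta$ is consistent, it equals $\widehat{\theta}_{n}$ with
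probability tending to one. Then (b) holds for it, and (c) holds for
$\sup_{\Theta}H_{n}$. Consistency is of course also necessary for (b).

\section{Examples}

In both examples the derivatives of $h$ up to order three are bounded,
uniformly in $x$ and in $\theta$ near $\theta_{0}$, so that (i)--(iii) hold.

\medskip
\textit{(a) Normal model with unknown mean and scale.} This example shows
that part (c) must refer to the local maximum. Let $\theta=(m,s)$ consist of
the mean and the standard deviation, and let $\theta_{0}=(0,1)$. For a
constant $\kappa>0$,
\[
h(x,\theta)=\kappa\,s^{-\frac{\alpha}{1+\alpha}}
\exp\left(-\frac{\alpha(x-m)^{2}}{2s^{2}}\right),\qquad
H(\theta)=\frac{\kappa\,s^{\frac{1}{1+\alpha}}}{\sqrt{s^{2}+\alpha}}
\exp\left(-\frac{\alpha m^{2}}{2(s^{2}+\alpha)}\right).
\]
Hence $S=H(\theta_{0})\,\mathrm{diag}\big(\alpha/(1+\alpha),\,
2\alpha/(1+\alpha)^{2}\big)$ is nonsingular, $\sigma^{2}(\theta_{0})$ is
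finite, and Theorem~\ref{main} applies. However,
\[
H_{n}(X_{1},s)\geq\frac{\kappa}{n}\,s^{-\frac{\alpha}{1+\alpha}}
\rightarrow\infty\qquad\text{as }s\downarrow0,
\]
so $\sup_{\Theta}H_{n}=\infty$ for every sample. BTV initially define
$\widehat{R}_{\alpha}(\theta_{0})$ as this supremum; with that definition and
no further hypothesis, (c) would be false.

\medskip
\textit{(b) A degenerate location model.} This example shows that the
nonsingularity of $S$ does not follow from (i)--(iii) and is needed even for
part (a). Take the identifiable model $\mathcal{N}(\theta^{3},1)$ with
$\theta_{0}=0$, for which $S=0$. Here $H_{n}(\theta)=G_{n}(\theta^{3})$,
where $G_{n}$ is the criterion of the model $\mathcal{N}(m,1)$. By Theorems
\ref{main} and~\ref{unique}, $G_{n}$ eventually has a single local maximizer
$\widehat{m}_{n}$ in a fixed neighborhood of $0$, and
$\sqrt{n}\,\widehat{m}_{n}$ has a nondegenerate normal limit. A local maximum
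of $H_{n}$ interior to $B_{n}$ then requires $|\widehat{m}_{n}|<1/n$, an
event whose probability tends to zero.

\end{document}
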